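# The price of invariance in testing mean vectors with large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Tests of high-dimensional mean vectors give up affine invariance. We ask how much of it can be kept. The group $G$ may be any algebraic matrix group that contains the scalars and is closed under transposition. Information and power are evaluated for normal data, covariance matrices $a'a$ with $a\in G$, and alternatives of uniformly distributed direction. For every sample size $n\ge4$ and dimension $p$, invariance costs at most a fraction $2\dim G/\{(n-3)p\}$ of the Fisher information. With $\dim G$ replaced by an effective dimension $D$, this is the correct order, unless $G$ has a factor preserving an indefinite form of very unbalanced signature. Apart from that exception, an invariant test can match the limiting power of the optimally whitened Euclidean test if and only if $D=o(np)$. Versions with finite-sample level control are given for the multi-sample Behrens–Fisher problem.

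**Keywords** High-dimensional inference · Invariant tests · MANOVA · Gaussian group models

## 1 Introduction

Let $X_{ik}$, $k=1,\ldots,n_i$, $i=1,\ldots,g$, be independent $p$-vectors with means $\mu_i$ and covariance matrices $\Sigma_i$. The hypothesis is $\mu_1=0$ if $g=1$, and $\mu_1=\cdots=\mu_g$ otherwise. For $p>n_i$, Ahmad (2019) treats all these cases with statistics $T_g$ which, like that of Dempster (1958), divide squared Euclidean distances by an estimated trace. He concludes that affine invariance is out of reach, and that invariance under shifts is all one can hope for.

Many groups lie between these extremes. The $T_g$ are themselves invariant under rotations and a common change of scale. When each observation is an array, one may want the decision to be unaffected by a change of basis in each mode. Our question is: *under which groups can a test be invariant and still have the power that $T_g$ has in its ideal, spherical case?*

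Earlier work treats particular groups. For the full linear group, Bai and Saranadasa (1996) found that the noncentrality of Hotelling's test shrinks by $\sqrt{1-p/n}$. Srivastava and Du (2008) and Park and Ayyala (2013) obtained invariance under diagonal matrices, and Feng et al. (2017) used blocks. Hu et al. (2019) compare the invariance properties of several such tests, and Lockhart (2016) studies the inefficiency caused by large compact groups.

Normal models generated by groups appear in Andersson (1975) and Améndola et al. (2021). For arrays of fixed order and largest side $p_{\max}$, Franks et al. (2021) bound the error of the covariance MLE when $np\gtrsim p_{\max}^3$, and He and Cheng (2026) do so when $np\gtrsim p_{\max}^2$. Those results concern estimation. We know of no corresponding power theory for general groups.

We give finite-sample upper and lower bounds on the information lost through invariance, identify the leading constant, and deduce when no power is lost. The upper bound pairs the observations into complex vectors and applies Hörmander's $L^2$ estimate on each orbit. The use of a symmetry to remove the holomorphic term in that estimate is borrowed from Berndtsson (1998); see also Klartag (2013) and Deng et al. (2014).

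Section 2 covers one and two samples, Sect. 3 several samples, and Sect. 4 examples. Proofs are in the Appendix.

## 2 The one- and two-sample tests

### 2.1 The one-sample case

Let $X$ be an $n\times p$ matrix with independent normal rows of covariance $\Sigma$. Its mean $\Theta$ satisfies $P\Theta=\Theta$, where $P$ is an orthogonal projection of rank $q$, $1\le q<n$. We test $\Theta=0$. The one-sample problem has $P=\mathbf 1\mathbf 1'/n$, and general $P$ is needed in Sect. 3. With $\|\cdot\|$ the Frobenius norm, Ahmad's $T_1$ is the one-sample case of

$$F=\frac{\|PX\|^2/q}{\|(I-P)X\|^2/(n-q)}.$$

**Assumption 1** $G$ is a subgroup of $GL_p(\mathbb R)$ defined by polynomial equations. It is closed under transposition and contains the nonzero multiples of $I$.

A function is *invariant* if $\varphi(Xa)=\varphi(X)$ for all $a\in G$. Its null law is the same for all $\Sigma$ in $\mathcal S_G=\{a'a:a\in G\}$. Let $\mathcal I$ be the $\sigma$-field of invariant Borel sets, and let $\mathbb P_0$ and $E_0$ refer to $\Theta=0$, $\Sigma=I$. Define

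$$T_G=E_0\big(\|PX\|^2\mid\mathcal I\big)/p .$$

When the following Haar integrals converge, this has the explicit form (see Andersson 1982)

$$T_G=\frac{\operatorname{tr}(PX\widehat\Omega X')}{p},\qquad 
\widehat\Omega=\frac{\int_G aa'\,|\det a|^ne^{-\|Xa\|^2/2}\,da}{\int_G|\det a|^ne^{-\|Xa\|^2/2}\,da}.\tag{1}$$

For the group of scaled rotations, $T_G=n\|PX\|^2/\|X\|^2$, an increasing function of $F$. For $GL_p$ with $p<n$, it is a multiple of Pillai's trace.

Put

$$H=P-\frac qnI,\quad h=\operatorname{tr}H^2,\quad f=\operatorname{tr}(X'HX),\quad \sigma^2=E_0f^2=2hp.$$

Since $\|X\|$ is independent of $\mathcal I$, we have $\hat f:=E_0(f\mid\mathcal I)=p(T_G-q)$. Define the *efficiency*

$$e(G)=E_0\hat f^{\,2}/\sigma^2 .$$

To interpret it, give the free coordinates of $\Theta$ independent $\mathcal N(0,t)$ laws. At $t=0$, the efficient score when $\Sigma$ is known up to scale is $f/2$, and the score of the invariant data is $\hat f/2$. Thus $T_G$ is the locally best invariant statistic, and $e(G)$ is the fraction of Fisher information retained.

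We measure the size of $G$ as follows. Let $\mathfrak p$ be the space of symmetric matrices in its Lie algebra, let $\mathfrak k$ be the span of their commutators, and let $\mathfrak l=\mathfrak p\oplus\mathfrak k$. This is the Lie algebra of $G$ with its compact factors removed. Write $d=\dim\mathfrak p$, which is the number of parameters in $\mathcal S_G$, and $r=\dim\mathfrak k$. The *effective dimension* is

$$D=\min_V\{\dim(\mathfrak l|_V)+n(p-\dim V)\},\tag{2}$$

where $V$ runs over the $G$-invariant subspaces of $\mathbb R^p$. In particular, $D\le d+r\le\dim G$.

For a Frobenius-orthonormal basis $(Y_j)$ of $\mathfrak l$, let $c$ be the largest eigenvalue of $C=\sum_jY_j'Y_j$. If $G$ acts irreducibly, then $D=\min(d+r,np)$ and $c=(d+r)/p$.

Finally, let $\eta$ be the maximum of $\dim\mathfrak s/\dim(\mathfrak s\cap\mathfrak p)$ over the simple ideals $\mathfrak s$ of $\mathfrak l$, with $\eta=1$ if there are none. In asymptotic statements, $G$ varies with $n$ and $p$.

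**Assumption 2** $\eta=O(1)$.

Products of real general linear, symplectic and compact groups have $\eta\le2$ in every representation. By Cartan's classification, Assumption 2 can fail only through factors $\mathfrak{so}(a,b)$, $\mathfrak{su}(a,b)$ or $\mathfrak{sp}(a,b)$ with $b\ge1$ and $b/a\to0$.

**Theorem 3** *Under Assumption 1, for all $n\ge4$ and $p\ge1$,*

$$\frac{D}{10\eta\,np}\le1-e(G)\le\frac{2D}{(n-3)p},\tag{3}$$

$$\frac{2d}{(n+4+2c)p}\le1-e(G)\le\frac{2d}{(n-3)p}\left(1+\sqrt{\frac{8r(4+c)}{(n-3)d}}\right)^{2}.\tag{4}$$

The proof is in Appendix B.1. As $r\le\eta d$, the bounds (4) give the leading constant.

**Corollary 4** *Under Assumptions 1 and 2, if $n\to\infty$ and $c=o(n)$, then*

$$1-e(G)=\frac{2d}{np}\{1+o(1)\}.$$

In this regime the loss depends on the group, to first order, only through the number of covariance parameters.

**Power of $T_G$** For $\Sigma=a'a$ with $a\in G$, let $\Theta=\Theta_0a$, where $\Theta_0$ is uniform on the sphere $\{P\Theta_0=\Theta_0,\ \|\Theta_0\|^2=\lambda\}$. *Average power* refers to this distribution. In the one-sample case, $\lambda=n\mu'\Sigma^{-1}\mu$.

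**Assumption 5** $p\to\infty$, $q$ is fixed, $n\ge4$, and $\lambda\{(1-q/n)/(2qp)\}^{1/2}\to\delta\in(0,\infty)$.

The sample size may stay bounded or grow at any rate. Fix $\alpha\in(0,1)$, with upper normal quantile $z_\alpha$. The benchmark is the $F$ test applied to the whitened data $Xa^{-1}$. It requires $\Sigma$ to be known up to scale, and its limiting power is $\beta^*=\Phi(\delta-z_\alpha)$.

**Theorem 6** *Let Assumptions 1 and 5 hold, and let $\Sigma\in\mathcal S_G$.*

*(a) If $D=o(np)$, the test that rejects when $T_G$ exceeds its upper $\alpha$ quantile under $\mathbb P_0$ has average power tending to $\beta^*$. Its power tends to $\beta^*$ outside a set of directions of vanishing measure.*

*(b) If Assumption 2 holds and $\liminf D/(np)>0$, the average power of every sequence of invariant level $\alpha$ tests has upper limit strictly below $\beta^*$.*

*(c) If $G\cap O(p)$ acts irreducibly and $d/(np)\to\infty$, that upper limit is at most $\alpha$.*

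*Hence, under Assumption 2, invariant tests can attain limiting average power $\beta^*$ if and only if $D=o(np)$.*

The critical value in (a) controls the level on $\mathcal S_G$. Randomization extends this control to arbitrary covariance matrices, in the spirit of Läuter et al. (1998). Let $R$ be Haar distributed on a closed subgroup $\mathcal R$ of $O(n)$ such that

$$E(R'PR)=(q/n)I.\tag{5}$$

**Corollary 7** *The test that rejects when $\Pr_R\{T_G(RX)\ge T_G(X)\}\le\alpha$ is invariant. It has level at most $\alpha$ under any law of $X$ that is preserved by $\mathcal R$. Under the conditions of Theorem 6(a), with $n\to\infty$, it has the power stated there.*

Both results are proved in Appendix B.2. For one sample, sign changes satisfy (5). The level is then controlled for all independent observations that are symmetric about zero, without normality or moment conditions.

### 2.2 The two-sample case

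For normal samples with unequal covariance matrices, we use the reduction of Scheffé (1943). Let $n_0=\min_in_i\ge4$, and let $\widetilde X_i$ be the mean of the first $n_0$ observations in sample $i$. The vectors

$$X^\circ_{ik}=\bar X_i+\sqrt{n_0/n_i}\,(X_{ik}-\widetilde X_i),\qquad k=1,\ldots,n_0,\tag{6}$$

are uncorrelated, hence independent, with laws $\mathcal N(\mu_i,n_0\Sigma_i/n_i)$. The differences $X^\circ_{1k}-X^\circ_{2k}$ therefore form one sample with covariance $n_0\Sigma_0$, where $\Sigma_0=\Sigma_1/n_1+\Sigma_2/n_2$. Applying Corollary 7 with sign changes, and computing $D$ with $n=n_0$, gives the following.

**Corollary 8** *Under Assumption 1 and normality, the resulting test is invariant under $G$ and common shifts, and has level at most $\alpha$ for all $\Sigma_1,\Sigma_2$. Suppose that $n_0,p\to\infty$, $D=o(n_0p)$, $\Sigma_0\in\mathcal S_G$ and*

$$(\mu_1-\mu_2)'\Sigma_0^{-1}(\mu_1-\mu_2)/\sqrt{2p}\to\delta\in(0,\infty).$$

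*Then its average power tends to $\beta^*$.*

## 3 Multi-sample test: one-way MANOVA

Suppose first that the covariance matrices are equal. Taking $n=\sum_in_i-1$ orthonormal contrasts of the observations gives the model of Sect. 2.1 with $q=g-1$. In a balanced design, Ahmad's statistic is $T_g=(g-1)F$. Theorems 3 and 6 apply as stated. Permutations of the observations act irreducibly on the contrasts, so they satisfy (5). The corresponding test is valid whenever the populations are identical.

For unequal covariance matrices, follow Anderson (1963) and stack the differences $X^\circ_{ik}-X^\circ_{gk}$, $i<g$, from (6). This gives $n_0$ iid vectors of dimension $(g-1)p$. Apply the sign-change test of Corollary 7 with the group $G^*=GL_{g-1}\otimes G$.

**Theorem 9** *Under Assumption 1 and normality, this test is invariant under $G$ and common shifts, and has level at most $\alpha$ for all $\Sigma_1,\ldots,\Sigma_g$. Suppose that $g$ is fixed, $n_0,p\to\infty$, $D=o(n_0p)$, and the $\Sigma_i$ are multiples of one matrix in $\mathcal S_G$. If*

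$$\frac{\min_\mu\sum_in_i(\mu_i-\mu)'\Sigma_i^{-1}(\mu_i-\mu)}{\sqrt{2(g-1)p}}\to\delta\in(0,\infty),$$

*its average power tends to $\beta^*$, the limiting power of the chi-square test with all $\Sigma_i$ known.*

The proof is in Appendix B.3.

## 4 Examples

All groups in Table 1 satisfy Assumptions 1 and 2. The entries follow from (2) and Theorem 6.

**Table 1** Conditions for no loss of limiting average power, as $p\to\infty$ with $n\ge4$

| Group | $D$ | No loss if and only if |
|---|---|---|
| Scaled rotations | $1$ | always |
| Diagonal matrices | $p$ | $n\to\infty$ |
| Blocks $GL_{p_1}\times\cdots\times GL_{p_t}$ | $\sum p_i\min(p_i,n)$ | this sum is $o(np)$ |
| Arrays $GL_{p_1}\otimes\cdots\otimes GL_{p_t}$, $p_i\ge2$ | $\min(\sum p_i^2-t+1,\,np)$ | $\sum p_i^2=o(np)$ |
| Symplectic similitudes | $\min\{p(p+1)/2+1,\,np\}$ | $p=o(n)$ |
| $GL_p$ | $p\min(p,n)$ | $p=o(n)$ |

For square matrix observations, invariance under all row and column transformations costs no limiting power as soon as $n\to\infty$, however slowly. For cubic arrays, **four observations suffice**. With $n=20$ arrays of size $50\times50\times50$, Theorem 3 places the information loss between 0.25% and 0.71%.

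The existence of invariants is not enough for power. The symplectic similitudes have nonconstant invariants for every even $p$, but Theorem 6(c) makes their limiting average power trivial when $p/n\to\infty$.

For $GL_p$ with $p<n$, the variance of a beta law gives

$$e(GL_p)=\frac{n(n-p)}{(n-1)(n+2)}.$$

This agrees with Corollary 4 and with the factor of Bai and Saranadasa (1996).

## 5 Discussion and remarks

Within the class considered, the limit to invariance is set by the effective dimension of the group relative to the number $np$ of recorded values.

Assumption 2 cannot be dropped from Theorem 6(b). Let $G$ preserve $\Delta=\operatorname{diag}(1,\ldots,1,-1)$ up to scale. Then $D=np$ for $p>2n$. Yet the invariant statistic $np\operatorname{tr}(HX\Delta X')/\operatorname{tr}(X\Delta X')$ equals $f+o_P(\sigma)$, so it attains $\beta^*$.

The power results do not cover every individual direction, non-normal data, or covariance matrices outside the stated families. The cost of computing (1) is also not addressed. For arrays, related integrals are evaluated by Gibbs sampling in Gerard and Hoff (2015).

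## A Some miscellaneous results

### A.1 Groups

We use the following standard facts (see Knapp 2002). With $K=G\cap O(p)$, one has $G=K\exp\mathfrak p$. The algebra $\mathfrak l$ is stable under conjugation by $G$. It is the orthogonal sum of its centre and of simple ideals, each closed under transposition. Its centre is the symmetric part of the centre of the Lie algebra of $G$.

These summands are algebraic, so $\mathfrak l_{\mathbb C}=\mathfrak l+i\mathfrak l$ is the Lie algebra of a connected algebraic group $L\subset GL_p(\mathbb C)$. The compact group $U=L\cap U(p)$ has Lie algebra $\mathfrak k+i\mathfrak p$, whose complex span is $\mathfrak l_{\mathbb C}$.

Split $\mathbb R^p$ into orthogonal $G$-irreducible subspaces $V_i$ of dimensions $p_i$. Write $\operatorname{tr}_i$ and $\|\cdot\|_i$ for the trace and norm on $V_i$. The Casimir matrix $C=\sum Y_j'Y_j=\sum Y_jY_j'$ is symmetric and commutes with $G$, so it is a scalar $c_i$ on $V_i$.

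For an orthonormal basis $(S_j)$ of $\mathfrak p$, let $d_i$ and $\kappa_i$ be the trace and the largest eigenvalue of $\sum S_j^2$ on $V_i$. Then $\sum d_i=d$ and $\kappa_i\le c_i\le c$.

Every orthonormal family $(Y_j)$ in $\mathfrak l$ satisfies

$$\Big|\sum_{j,l}\operatorname{tr}_i(Y_l'Y_j'Y_lY_j)\Big|\le\sum_{j,l}\{\operatorname{tr}_i(Y_j'Y_l)\}^2\le\sum_j\|Y_j\|_i^2.\tag{7}$$

Indeed, the first sum is the inner product of the four-index array $\sum_j(Y_j)_{ab}(Y_j)_{cd}$ on $V_i$ with a permutation of itself, and the middle sum is its squared norm. The second inequality holds because the Gram matrix of the restrictions lies between $0$ and $I$.

**Lemma 10** *We have $d_i\ge p_ic_i/\eta$. For $n\ge2$, $D\le5\sum_ip_i\min(c_i,n)$.*

*Proof* For both forms $\operatorname{tr}(Y'Z)$ and $\operatorname{tr}_i(Y'Z)$, the operator $\operatorname{ad}(Y_0')$ is adjoint to $\operatorname{ad}(Y_0)$. On a simple ideal $\mathfrak s$, the eigenspaces of the second form relative to the first are therefore ideals. So the second form is a multiple $t$ of the first. Then $\mathfrak s$ contributes $t\dim\mathfrak s$ to $p_ic_i$ and $t\dim(\mathfrak s\cap\mathfrak p)$ to $d_i$. The centre contributes equally to both. This proves the first claim.

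The operator $\sum_j\operatorname{ad}(Y_j')\operatorname{ad}(Y_j)$ commutes with conjugation by $G$. It vanishes on the centre and is a scalar $t_{\mathfrak s}$ on each $\mathfrak s$. For $Y\in\mathfrak s$,

$$t_{\mathfrak s}\|Y\|_i^2=\sum_j\|[Y_j,Y]\|_i^2\le4c_i\|Y\|_i^2.\tag{8}$$

Call $\mathfrak s$ large if $t_{\mathfrak s}>n$. Let $V$ be the sum of those $V_i$ on which all large ideals vanish. By (8), every other $V_i$ has $c_i>n/4$. Hence

$$n(p-\dim V)\le4\sum_ip_i\min(c_i,n).$$

Let $\mathfrak m$ be the sum of the centre and the simple ideals that are not large. It is stable under $G$, so its Casimir matrix is a scalar $\tilde c_i\le c_i$ on $V_i$. Sum over an orthonormal basis of $\mathfrak m$ adapted to its ideals. The equality in (8) and the bound (7) give

$$np_i\tilde c_i\ge\sum_{j,l}\|[Y_j,Y_l]\|_i^2\ge2p_i\tilde c_i^{\,2}-2p_i\tilde c_i .$$

Thus $\tilde c_i\le n/2+1\le n$, and

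$$\dim(\mathfrak l|_V)\le\dim\mathfrak m=\sum_ip_i\tilde c_i\le\sum_ip_i\min(c_i,n).$$

Adding the two bounds proves the second claim. ∎

### A.2 Basic moments of quadratic forms

Here $X$ is standard normal. For a symmetric operator $A$ on $\mathbb R^{n\times p}$, put $Q(A)=\langle X,AX\rangle-\operatorname{tr}A$. Let $\partial_A$ be the derivative along the vector field $X\mapsto AX$. Its Gaussian adjoint is $\partial_A^*b=Q(A)b-\partial_Ab$.

If $\varphi\in L^2$ is invariant under the flow $e^{tA}$, and $b$ is smooth with $b$ and $\nabla b$ of polynomial growth, then

$$E_0(\varphi\,\partial_A^*b)=0.\tag{9}$$

To see this, substitute $X\mapsto e^{tA}X$ in the integral $E_0(\varphi b)$ and differentiate at $t=0$. No smoothness of $\varphi$ is needed.

We have $E_0Q(A)Q(B)=2\operatorname{tr}AB$. For commuting pairs $M_j,N_j$ of symmetric operators, Wick's formula gives the orthogonal decomposition

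$$\sum_jQ(M_j)Q(N_j)=Q_4+4Q\Big(\sum_jM_jN_j\Big)+2\sum_j\operatorname{tr}M_jN_j,\tag{10}$$

where $Q_4$ is the Hermite component of degree four. Its 24 pairings give

$$E_0Q_4^2=\sum_{j,l}\big\{4\operatorname{tr}(M_jM_l)\operatorname{tr}(N_jN_l)+4\operatorname{tr}(M_jN_l)\operatorname{tr}(N_jM_l)+16\operatorname{tr}(M_jM_lN_jN_l)\big\}.\tag{11}$$

Write $M\otimes Y$ for the operator $X\mapsto MXY'$. Let $H$ be any symmetric traceless matrix, with $h=\operatorname{tr}H^2$ and $f=Q(H\otimes I)$. We use $A_j=J\otimes Y_j$ in two cases:

- **(S)** $J=I$, and $(Y_j)$ is an orthonormal basis of $\mathfrak p$.
- **(A)** $J$ is antisymmetric, orthogonal and commutes with $H$, and $(Y_j)$ is an orthonormal basis of $\mathfrak k$.

In both cases $A_j$ is symmetric and $A_j^2=I\otimes Y_j'Y_j$. Put $C_0=\sum Y_j'Y_j$. Let $W$ be a positive scalar on each $V_i$, with $W\{(n+4)I+2C_0\}\le I$. Define

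$$B_j=A_j(H\otimes W),\quad b_j=Q(B_j),\quad u=\sum_j\partial_{A_j}^*b_j,\quad\Gamma=\sum_jb_j\,\partial_{A_j}f,\quad s=\operatorname{tr}WC_0.$$

**Lemma 11** *In both cases, $E_0(fu)=E_0\Gamma=4hs$, $E_0u^2\le4hs$ and $\operatorname{Var}\Gamma\le64h^2s$.*

*Proof* Since $\partial_{A_j}f=2Q(A_j(H\otimes I))$, integration by parts gives the first statement.

Next, $\operatorname{tr}A_jA_l=n\delta_{jl}$, $\operatorname{tr}A_jB_l=0$ and $\partial_{A_j}b_j=2Q(A_jB_j)$. By (10), $u=Q_4+2Q(H\otimes C_0W)$. The three sums in (11) equal $4nh\operatorname{tr}W^2C_0$, zero, and, by (7), at most $16h\operatorname{tr}W^2C_0$. Therefore

$$E_0u^2\le4h\operatorname{tr}\big[W^2C_0\{(n+4)I+2C_0\}\big]\le4hs.$$

For $\Gamma/2$, take $M_j=A_j(H\otimes I)$ and $N_j=B_j$. The three sums in (11) are at most $4$, $4$ and $16$ times $h^2\operatorname{tr}W^2C_0$. The second bound is Bessel's inequality, and the third uses (7) and $\operatorname{tr}H^4\le h^2$. The quadratic term in (10) has variance at most $32h^2\operatorname{tr}W^2C_0^2$. Hence

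$$\operatorname{Var}\Gamma\le4h^2\operatorname{tr}\{W^2C_0(24I+32C_0)\}\le64h^2s.\qquad∎$$

### A.3 A variance inequality on complex orbits

The next lemma is the $L^2$ existence theorem for $\bar\partial$, applied to the form $\bar\partial\xi\wedge\omega$.

**Lemma 12** (Hörmander 1965; Demailly 1982, Théorème 4.1) *Let $M$ be a complex manifold admitting a complete Kähler metric. Let $\omega$ be a nowhere vanishing holomorphic form of top degree, let $v$ be smooth and strictly plurisubharmonic, and put $d\nu=e^{-v}|\omega\wedge\bar\omega|$. For each smooth $\xi$ there is a holomorphic $\xi_1$ with*

$$\int|\xi-\xi_1|^2d\nu\le\int|\bar\partial\xi|^2d\nu,$$

*provided the right side is finite. The norm on the right is that of the metric $i\partial\bar\partial v$, which need not be complete.*

Every smooth quasi-projective variety admits a complete Kähler metric (see Demailly 1982). In particular, every orbit of $L$ does.

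**Lemma 13** *Let $Z$ be an $m\times p$ standard complex normal matrix with rows $z_k$, where $2\le m\le n$. Let $\mathcal J$ be the $\sigma$-field of $L$-invariant Borel sets, and put $\xi=z_2z_1^*$. Then*

$$E|\xi-E(\xi\mid\mathcal J)|^2\le D/(m-1).$$

*Proof* By Rosenlicht's theorem (Popov and Vinberg 1994, Theorem 4.4), there is a morphism $\pi$ on a dense invariant Zariski-open set whose fibres are the $L$-orbits. After shrinking its base, $\pi$ is a submersion onto a manifold. The discarded set is null.

Divide the standard holomorphic volume form by the pullback of a local volume form on the base. This gives a nowhere vanishing holomorphic top form $\omega$ on each orbit $M$. By Fubini's theorem, the conditional law of $Z$ given $\pi(Z)$ is

$$d\nu\propto e^{-\|Z\|^2}|\omega\wedge\bar\omega|.$$

An element $a\in L$ multiplies $\omega$ by $(\det a)^m$. Thus $\nu$ is $U$-invariant, as is $\xi$.

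Apply Lemma 12 with $v=\|Z\|^2$ on almost every orbit, and average $\xi_1$ over $U$. Averaging does not increase its $L^2(\nu)$ distance from $\xi$. The average is holomorphic and constant along $U$-orbits. Their tangent vectors span the tangent space $Z\mathfrak l_{\mathbb C}$ of $M$ over $\mathbb C$, so the average is constant on the connected manifold $M$. Integrating over orbits gives

$$E|\xi-E(\xi\mid\mathcal J)|^2\le E\sup_{Y\in\mathfrak l_{\mathbb C},\,ZY\ne0}\frac{|z_2(z_1Y)^*|^2}{\|ZY\|^2}.\tag{12}$$

Let $Z^-$ be $Z$ without its second row, and let $\Pi$ be the orthogonal projection onto $Z^-\mathfrak l_{\mathbb C}$. Let $N$ be the $(m-1)\times p$ matrix with first row $z_2$ and other rows zero. Then

$$|z_2(z_1Y)^*|=|\langle N,Z^-Y\rangle|\le\|\Pi N\|\,\|ZY\|.$$

Since $z_2$ is independent of $\Pi$, the expectation of $\|\Pi N\|^2$ is the expected trace of the first diagonal block of $\Pi$. The rows of $Z^-$ are exchangeable, so this equals $E(\operatorname{rank}\Pi)/(m-1)$.

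For any invariant subspace $V$, splitting the coordinates into $V$ and $V^\perp$ shows that

$$\operatorname{rank}\Pi\le\dim(\mathfrak l|_V)+(m-1)(p-\dim V).$$

Hence $\operatorname{rank}\Pi\le D$, and (12) gives the result. ∎

## B Main proofs

### B.1 Proof of Theorem 3

Left multiplication by $O(n)$ preserves $\mathbb P_0$ and $\mathcal I$. Thus $E_0\hat f^{\,2}$ is an $O(n)$-invariant quadratic form in $H$. The symmetric traceless matrices form an irreducible representation of $O(n)$, so this form is a multiple of $h$. Consequently

$$E_0(f-\hat f)^2=2hp\{1-e(G)\}\tag{13}$$

for *every* symmetric traceless $H$.

*Lower bounds.* Use case (S), with $W=(n+4+2\kappa_i)^{-1}$ on $V_i$. By (9) and Lemma 11, $E_0\{(f-\hat f)u\}=4hs$ and $E_0u^2\le4hs$. The Cauchy–Schwarz inequality gives

$$1-e(G)\ge\rho:=\frac{2s}p=\frac2p\sum_i\frac{d_i}{n+4+2\kappa_i}.\tag{14}$$

This proves the lower bound in (4). By Lemma 10 and $n\ge4$,

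$$\rho\ge\frac1{\eta p}\sum_i\frac{p_ic_i}{n+c_i}\ge\frac{\sum_ip_i\min(c_i,n)}{2\eta np}\ge\frac{D}{10\eta np}.\tag{15}$$

*Upper bound in (3).* Suppose $\varphi\in L^2$ is invariant under $\exp\mathfrak p$. Its average over $K$ is $G$-invariant. Since $K$ preserves $f$ and $\mathbb P_0$, that average is at least as close to $f$. Hence

$$E_0(f-\hat f)^2\le E_0(f-\varphi)^2.\tag{16}$$

Put $m=\lfloor n/2\rfloor$ and $\ell=2m-2\ge n-3$. Use only the first $2m$ rows $x_k$ of $X$, and set $z_k=(x_{2k-1}+ix_{2k})/\sqrt2$. Choose $H$ so that

$$f=\operatorname{Re}\xi=(x_1x_3'+x_2x_4')/2,\qquad h=1/4.$$

Let $\epsilon=f-E_0(f\mid\mathcal J)$. The map $z_2\mapsto iz_2$ preserves the law of $Z$ and commutes with $L$. The real and imaginary parts of $\xi$ therefore have equal residual variance, and Lemma 13 gives $E_0\epsilon^2\le D/\ell$. As $\exp\mathfrak p\subset L$, (13) and (16) yield $1-e(G)\le2D/(\ell p)$.

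*Upper bound in (4).* We remove the part of $\epsilon$ caused by the directions $i\mathfrak k$, which complexification added. Let $J$ represent multiplication by $i$ on the $2m$ rows. It commutes with $H$. Use case (A) on these rows, with $W=wI$ and $w=(2m+4+2c)^{-1}$.

The flows of the $A_j$ belong to $L$. By (9) and Lemma 11, $E_0(\epsilon u)=rw$ and $E_0u^2\le rw$. Thus

$$E_0(\epsilon-u)^2\le\frac{d+r}\ell-rw\le\frac d\ell+\frac{r(8+2c)}{\ell^2}.\tag{17}$$

Let $\mathcal A$ average a function with its value after simultaneously changing the signs of rows $6,8,\ldots,2m$. This is an $L^2$ contraction that fixes $f$ and preserves invariance under $\exp\mathfrak p$.

The functions $b_j$ and $\partial_{A_j}b_j$ involve only the first four rows. The contribution of later rows to $Q(A_j)$ is a sum of terms $\pm2x_{2k-1}Y_jx_{2k}'$, which changes sign. Hence $\mathcal Au$ is the function $u$ built from four rows, with weight $w$. Apply Lemma 11 with four rows and weight $(8+2c)^{-1}$, and rescale. This gives

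$$E_0(\mathcal Au)^2\le w^2r(8+2c).$$

Combining this with (13), (16) and (17),

$$\sqrt{p\{1-e(G)\}/2}\le\|\mathcal A\epsilon\|_{L^2}\le\|\epsilon-u\|_{L^2}+\|\mathcal Au\|_{L^2}\le\sqrt{\frac d\ell}+\frac{2\sqrt{r(8+2c)}}\ell .$$

Squaring and using $\ell\ge n-3$ completes the proof. ∎

### B.2 Proofs of Theorem 6 and Corollary 7

By invariance, take $\Sigma=I$. Let $\mathbb P_1$ be the mixture over directions, and put $\zeta=f/\sigma$ with $H=P-(q/n)I$. Under $\mathbb P_1$, $\|PX\|^2$ and $\|(I-P)X\|^2$ are independent $\chi^2_{qp}(\lambda)$ and $\chi^2_{(n-q)p}$ variables, and $\lambda=O(\sqrt p)$. Hence $\zeta$ tends in law to $\mathcal N(0,1)$ under $\mathbb P_0$ and to $\mathcal N(\delta,1)$ under $\mathbb P_1$. Under both, $\zeta^*=np\,\zeta/\|X\|^2$ equals $\zeta+o_P(1)$. It is an increasing function of $F$.

Given $F$, the law of $X/\|X\|$ is the same under both measures. The likelihood ratio $\Lambda$ on scale-invariant events is therefore that of a noncentral to a central $F$ law, which increases with $\zeta^*$. Its averages over fixed intervals of $\zeta^*$ converge by the two normal limits. Monotonicity then gives

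$$\Lambda=\exp(\delta\zeta-\delta^2/2)+o_{\mathbb P_0}(1).\tag{18}$$

The limit law has mean one, so $\Lambda$ is uniformly integrable.

*(a)* By (3), $E_0(\hat f/\sigma-\zeta)^2\to0$. The $T_G$ test and the $F$ test thus agree with probability tending to one under $\mathbb P_0$. Both are scale invariant, so uniform integrability gives the same under $\mathbb P_1$. The power of the $F$ test does not depend on the direction, and Markov's inequality gives the last assertion.

*(b)* Let $\varphi$ be a sequence of invariant level $\alpha$ tests. Pass to a subsequence along which the upper limit of the average power is attained, $\rho\to\rho_0$, and $(\varphi,\zeta)$ converges in law under $\mathbb P_0$ to some $(\varphi_\infty,\zeta_\infty)$. By (14) and (15), $0<\rho_0\le1$.

Put $\chi(z)=E(\varphi_\infty\mid\zeta_\infty=z)$, and let $\phi$ be the standard normal density. Then $\int\chi\phi\le\alpha$. By (18), the average power tends to $\int\chi(z)\phi(z-\delta)\,dz$.

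Take $u$, $\Gamma$ and $s$ as in the proof of (14), and set $\tilde u=\sigma u/(4hs)$. By Lemma 11,

$$E_0(\tilde u-\zeta)^2\le\rho^{-1}-1,\qquad E_0\{\Gamma/(4hs)-1\}^2\le4/s=8/(p\rho)\to0.$$

For $\psi\in C_c^\infty(\mathbb R)$, apply (9) to $\psi(\zeta)b_j$ and sum over $j$. This gives

$$E_0\big[\varphi\{\psi(\zeta)\tilde u-\psi'(\zeta)\Gamma/(4hs)\}\big]=0.$$

Apply the Cauchy–Schwarz inequality and pass to the limit:

$$\Big|\int\chi\,(\psi\phi)'\,dz\Big|\le(\rho_0^{-1}-1)^{1/2}\Big(\int\psi^2\phi\,dz\Big)^{1/2}.\tag{19}$$

So $\chi$ has a weak derivative in $L^2(\phi)$, and hence a continuous version. It cannot equal $1\{z>z_\alpha\}$ almost everywhere. By uniqueness in the Neyman–Pearson lemma, its power is strictly below $\beta^*$.

*(c)* The matrix $\sum S_j^2$ commutes with $K$, so it equals $(d/p)I$. By (14), $\rho=2d/\{(n+4)p+2d\}\to1$. The argument for (b) applies with $\rho_0=1$. Now (19) makes $\chi$ constant, and its power is at most $\alpha$.

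*Corollary 7.* Invariance is immediate, and the level statement is the usual property of a randomization test.

Let $R_1,R_2$ be independent Haar elements. Given them, $(\zeta(R_1X),\zeta(R_2X))$ is, under $\mathbb P_0$, a normalized sum of $p$ iid vectors with uniformly bounded fourth moments. Its correlation is

$$\{\operatorname{tr}(R_1'PR_1R_2'PR_2)-q^2/n\}/h.$$

The trace is nonnegative, and by (5) its mean is $q^2/n\to0$. The pair thus tends in law to two independent standard normal variables.

Each $R_jX$ has law $\mathbb P_0$, so the same holds with $\hat f/\sigma$ in place of $\zeta$. As in Hoeffding (1952), the randomization distribution function at $z$ then has mean tending to $\Phi(z)$ and variance tending to zero. The randomization $p$-value is therefore $1-\Phi(\zeta)+o_P(1)$, and the proof of (a) applies. ∎

### B.3 Proof of Theorem 9

The stacked vectors are iid normal, with mean zero under the hypothesis. Common shifts cancel, and $G$ acts through $I\otimes G\subset G^*$. This proves invariance and the level statement.

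The group $G^*$ satisfies Assumption 1. Taking subspaces $\mathbb R^{g-1}\otimes V$ in (2) bounds its effective dimension by $(g-1)D+(g-1)^2=o(n_0p)$.

If the $\Sigma_i$ are multiples of $\Sigma\in\mathcal S_G$, the stacked covariance is $M\otimes\Sigma$ for a positive definite $M$, so it belongs to $\mathcal S_{G^*}$. By generalized least squares, the noncentrality $\lambda$ of the stacked sample is the minimum in the statement. Corollary 7, with dimension $(g-1)p$ and $q=1$, gives the result. ∎
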